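# On the Guarantee of POMC with General Cost Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Qian, Shi, Yu and Tang [2017] on maximizing a monotone function under a monotone cost constraint. The theorem says that the algorithm POMC reaches the ratio $\frac{\alpha}{2}(1-e^{-\alpha})$ within $enBP_{\max}/\delta$ expected iterations, measured against the optimum for a reduced budget. Here $\alpha$ is the submodularity ratio, $n$ the number of elements, $B$ the budget, $P_{\max}$ a bound on the archive size, and $\delta>0$ the smallest marginal cost. We give a short, self-contained proof, based on one score that lies between 0 and 2 and rises at a fixed expected rate. Under the same assumptions, the proof yields the larger ratio $\frac{\alpha}{2+\alpha}$ within $\min\{2,B/\delta\}\cdot enP_{\max}$ expected iterations.

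## 1 Introduction

Pareto optimization selects a subset by treating its cost as a second objective and evolving an archive of non-dominated sets. It has been analyzed under increasingly general constraints.

**With cardinality constraints:** Friedrich and Neumann [2015] and Qian *et al.* [2015] matched the guarantee of the greedy algorithm by waiting for one greedy mutation after another. Crawford [2021] obtained nearly the same ratio, in expectation and in less time, by counting a mutation of any element of the optimum as progress.

**With linear cost constraints:** For monotone submodular objectives, Yaroslavtsev *et al.* [2020] proved the ratio $1/2$ for an augmented greedy algorithm. Their analysis reserves room for the most expensive element of the optimum. Zhu *et al.* [2024] carried this idea over to a new evolutionary algorithm, using an induction over best-ratio mutations. Liu and Qian [2025] proved the ratio $1/2$ for POMC itself. These results do not cover non-submodular objectives or non-linear costs.

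**With monotone cost constraints:** Zhang and Vorobeychik [2016] compared the generalized greedy algorithm with the optimum for a reduced budget. Qian *et al.* [2017] extended this analysis to monotone objectives, introduced POMC, and proved the ratio $\frac{\alpha}{2}(1-e^{-\alpha})$ for it. Their proof has four steps:

1. A lemma bounds the gain of the element with the best ratio of value to cost.
2. Progress is measured by the largest $j$ for which some archived set of cost at most $j$ attains the fraction $1-(1-\frac{\alpha j}{Bk})^k$ for some $k$. The AM-GM inequality propagates this condition.
3. The set that finally crosses the budget is split into a feasible set and a single element.
4. A separate phase waits for the best single element.

The later proofs known to us in this generality [Roostapour *et al.*, 2022; Liu and Qian, 2024] keep this scheme.

This paper proves the theorem for **monotone objectives and monotone costs** without any of the four steps. We keep the original benchmark and the original assumption of positive marginal costs.

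• We give every set a score, essentially its value minus a multiple of its cost. Until the target is reached, the one-element extensions of the best archived set offer a total improvement of at least 1 (**Lemma 2**). Scores never exceed 2, so summing expectations finishes the proof. This gives the ratio $\frac{\alpha}{2+\alpha}$ and replaces the factor $B/\delta$ in the running time by $\min\{2,B/\delta\}$ (**Theorem 2**).

• For completeness, we also derive the companion guarantee for the generalized greedy algorithm (**Theorem 1**). The analysis of POMC does not use it.

The ingredients have precedents. The reserved element comes from Yaroslavtsev *et al.* [2020] and Zhu *et al.* [2024]. Summing over many useful mutations appears in [Crawford, 2021] and in the example analyzed in Theorem 3 of [Qian *et al.*, 2017]. Weighted differences of value and cost are common in regularized maximization [Harshaw *et al.*, 2019; Nikolakaki *et al.*, 2021], and Bian *et al.* [2020] guide an evolutionary algorithm by another combination of the two. Our last step is additive drift [He and Yao, 2001]. The contribution here is the score that lets these ideas replace the inductive analysis. No outside result is needed in the proofs.

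## 2 Preliminaries

**The General Problem.** Let $V$ be a set of $n$ elements. The objective $f$, the cost $c$ and the approximate cost $\hat c$ are monotone set functions on $V$ that vanish on $\emptyset$, with $c\le\hat c\le\psi c$ for some $\psi\ge1$. The goal is to maximize $f(X)$ subject to $c(X)\le B$. Algorithms see only $f$ and $\hat c$, so we call $X$ *feasible* if $\hat c(X)\le B$. This implies $c(X)\le B$.

We identify $v$ with $\{v\}$ and write $h(v\mid X)=h(X\cup v)-h(X)$, which is 0 for $v\in X$. As in Theorem 2 of [Qian *et al.*, 2017], we assume
$$\delta=\min\{\hat c(v\mid X): X\subseteq V,\ v\notin X\}>0 .$$
In particular, $c(v)>0$ for all $v$.

**Definition 1** (Submodularity Ratio)**.** *For a monotone function $h$, $\alpha_h$ is the largest number in $[0,1]$ such that $h(v\mid X)\ge\alpha_h\,h(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. We write $\alpha=\alpha_f$.*

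**Definition 2** (Curvature)**.** *The total curvature of $c$ is $\kappa_c=1-\min_{v\in V}c(v\mid V\setminus v)/c(v)$.*

Adding the elements of a set $S$ to $Y$ one at a time and applying Definition 1 gives
$$\sum_{v\in S}f(v\mid X)\ \ge\ \alpha\big(f(Y\cup S)-f(Y)\big)\qquad\text{for all }X\subseteq Y. \tag{1}$$

**The Benchmark.** Let $K=\max\{|X|:c(X)\le B\}$. The guarantees of Qian *et al.* [2017] refer to a set $\tilde X$ that maximizes $f$ subject to
$$c(\tilde X)\ \le\ \frac{\alpha_{\hat c}B}{\psi}\cdot\frac{1+\alpha_c^2(K-1)(1-\kappa_c)}{K}. \tag{2}$$
This expression presupposes $K\ge1$, and hence $B>0$.

Since $\delta>0$, we have $\alpha_{\hat c}>0$. Define the *weight* of $v$ as $w(v)=\hat c(v)/\alpha_{\hat c}$. Then $w(v)\ge\delta$, and Definition 1 gives
$$\hat c(v\mid X)\le w(v)\qquad\text{for all }X\text{ and }v. \tag{3}$$
We use Eq. (2) only through the following curvature estimate, which is essentially that of [Iyer *et al.*, 2013; Zhang and Vorobeychik, 2016].

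**Lemma 1.** $\sum_{v\in\tilde X}w(v)\le B$.

*Proof.* Let $\beta=\alpha_c^2(1-\kappa_c)\ge0$. For $v\notin X$, Definitions 1 and 2 give $c(v\mid X)\ge\alpha_c\,c(v\mid V\setminus v)\ge\beta c(v)$. Taking $X=\emptyset$ shows that $\beta\le1$. The last fraction in Eq. (2) is therefore $\theta=\beta+(1-\beta)/K\in(0,1]$. Hence $c(\tilde X)\le B$ and $|\tilde X|\le K$.

We may assume $\tilde X\ne\emptyset$. Let $s=\sum_{v\in\tilde X}c(v)$, and build $\tilde X$ one element at a time, starting from an element $z$ with $c(z)\ge s/K$. This gives
$$c(\tilde X)\ge c(z)+\beta\big(s-c(z)\big)\ge\theta s .$$
By Eq. (2), $s\le\alpha_{\hat c}B/\psi$. Thus $\sum_{v\in\tilde X}w(v)\le\psi s/\alpha_{\hat c}\le B$. □

## 3 The Generalized Greedy Algorithm

The generalized greedy algorithm starts from $X=\emptyset$. In each step it takes an unexamined element $v$ that maximizes $f(v\mid X)/\hat c(v\mid X)$. It adds $v$ if $X\cup v$ is feasible and discards $v$ otherwise. When no element is left, it returns the best among $X$ and the feasible singletons. Its guarantee follows from a standard threshold argument, which the later sections do not use.

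**Theorem 1** ([Qian *et al.*, 2017])**.** *In the setting of Section 2, the generalized greedy algorithm returns a set of value at least $\frac{\alpha}{2}(1-e^{-\alpha})f(\tilde X)$.*

*Proof.* Let $m$ be the value returned. We may assume $\alpha>0$ and $m<f(\tilde X)$, so some element of $\tilde X$ is discarded. Let $z$ be the first such element, and let $Y$ be the current set at that step. Up to and including that step, all of $\tilde X\setminus X$ is available. By Lemma 1 and Eqs. (3) and (1), each chosen ratio $r$ then satisfies
$$rB\ge\sum_{v\in\tilde X}r\,\hat c(v\mid X)\ge\sum_{v\in\tilde X}f(v\mid X)\ge\alpha\big(f(\tilde X)-m\big).$$
Since $\hat c(Y\cup z)>B$, adding up the gains yields $f(Y\cup z)\ge\alpha(f(\tilde X)-m)$. The singleton $z$ is feasible by Lemma 1, so also $f(Y\cup z)\le f(Y)+f(z)/\alpha\le m+m/\alpha$. Therefore
$$\frac{m}{f(\tilde X)}\ge\frac{\alpha^2}{1+\alpha+\alpha^2}\ge\frac{\alpha^2}{2+\alpha}\ge\frac{\alpha}{2}(1-e^{-\alpha}),$$
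where the last step is a rearrangement of $\tanh(\alpha/2)\le\alpha/2$. □

## 4 The POMC Approach

We analyze the algorithm of Qian *et al.* [2017] without modification. Let $f_1(X)=f(X)$ if $\hat c(X)<2B$, and $f_1(X)=-\infty$ otherwise. Write $Z\succeq X$ if $f_1(Z)\ge f_1(X)$ and $\hat c(Z)\le\hat c(X)$. Write $Z\succ X$ if, in addition, one of these inequalities is strict.

> **Algorithm 1** POMC
>
> Start with the archive $P=\{\emptyset\}$. In each iteration:
>
> 1. Draw a uniformly random parent from $P$.
> 2. Form the offspring $X'$ by switching the membership of each element independently with probability $1/n$.
> 3. Unless some $Z\in P$ has $Z\succ X'$, delete every $Z\in P$ with $X'\succeq Z$ and insert $X'$.
>
> When stopped, return a feasible member of $P$ of largest value.

Let $P_{\max}$ be a fixed bound on $|P|$ throughout the run, which is its role in the original proof. Put $p=1/(enP_{\max})$. We need two properties of the algorithm.

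**(A)** Given the archive, for each $X\in P$ and $v\notin X$ the offspring equals $X\cup v$ with probability at least $\frac1{|P|}\cdot\frac1n(1-\frac1n)^{n-1}\ge p$.

**(B)** Once a feasible set $X$ has been archived or produced as an offspring, $P$ always contains a set $Z$ with $f(Z)\ge f(X)$ and $\hat c(Z)\le\hat c(X)$. Indeed, step 3 drops a set only in favor of one that is at least as good under $\succeq$, and $f_1=f$ on feasible sets.

In particular, $\emptyset$ never leaves $P$, because it is the only set of cost 0.

## 5 Approximation Guarantee of POMC

Our target value is
$$\tau=\frac{\alpha}{2+\alpha}\,f(\tilde X).$$
Call a set *good* if it is feasible and has value at least $\tau$. By (B), once $P$ contains a good set, POMC returns a good set whenever it is stopped.

Suppose for now that $\tau>0$ and $|\tilde X|\ge2$. Let $u$ be an element of $\tilde X$ of largest weight, and let $b=B-w(u)$. By Lemma 1,
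$$0<\sum_{v\in\tilde X\setminus u}w(v)\le b. \tag{4}$$
Define the *score* of a set by
$$g(X)=\begin{cases}2 & \text{if $X$ is good},\\ f(X)/\tau-\hat c(X)/b & \text{if $X$ is feasible but not good},\\ -\infty & \text{if $X$ is infeasible}.\end{cases}$$
A set that is not good has score below 1. Consequently, raising the value or lowering the cost never lowers the score.

The proof of Theorem 2 rests on the next lemma, in which $a^+=\max\{a,0\}$.

**Lemma 2.** *Let $\tau>0$ and $|\tilde X|\ge2$. If $X$ is not good and $g(X)\ge0$, then $\sum_{v\in\tilde X}g(v\mid X)^+\ge1$.*

*Proof.* We have $\hat c(X)/b\le f(X)/\tau<1$. By Eq. (3), every $v\in\tilde X$ then satisfies $\hat c(X\cup v)\le b+w(u)=B$, so $X\cup v$ is feasible. If one of these sets is good, its term alone exceeds $2-1=1$.

Otherwise all of them are scored by the linear formula, and $f(X\cup u)<\tau$. Apply Eq. (1) with $Y=X\cup u$ to the values, and Eqs. (3) and (4) to the costs:
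$$\sum_{v\in\tilde X\setminus u}g(v\mid X)=\sum_{v\in\tilde X\setminus u}\left(\frac{f(v\mid X)}{\tau}-\frac{\hat c(v\mid X)}{b}\right)\ge\frac{\alpha\big(f(\tilde X)-\tau\big)}{\tau}-1=1 .\qquad\square$$

**Theorem 2.** *In the setting of Section 2, let $T$ be the number of iterations until the archive of POMC contains a feasible set $X$ with $f(X)\ge\frac{\alpha}{2+\alpha}f(\tilde X)$. Then*
$$\mathbb E[T]\le\min\{2,\,B/\delta\}\cdot enP_{\max}.$$
*In particular, POMC finds a feasible set of value at least $\frac{\alpha}{2}(1-e^{-\alpha})f(\tilde X)$ within $enBP_{\max}/\delta$ expected iterations.*

*Proof.* The last sentence follows from the first claim, because $\frac1{2+\alpha}\ge\frac13>\frac12(1-e^{-1})\ge\frac12(1-e^{-\alpha})$. Lemma 1 gives $|\tilde X|\le B/\delta$, so it suffices to show $\mathbb E[T]\le\min\{2,|\tilde X|\}/p$.

If $\tau=0$, then $T=0$. If $|\tilde X|=1$, then $\tilde X$ is good by Lemma 1. Each iteration produces it from $\emptyset$ with probability at least $p$, so $\mathbb E[T]\le1/p$.

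In the remaining case, let $G_t$ be the largest score in $P$ after $t$ iterations. Then $G_0=0$ and $G_t\le2$, and by (B) the sequence never decreases. Suppose that $T>t$, and let $X\in P$ attain $G_t$. By (A), each of the distinct sets $X\cup v$ with $v\in\tilde X\setminus X$ is the next offspring with probability at least $p$. By (B), that offspring raises the largest score by at least $g(v\mid X)^+$. Lemma 2 thus gives
$$\mathbb E[G_{t+1}-G_t]\ge p\cdot\Pr[T>t].$$
Summing over $t\ge0$ yields $2\ge p\cdot\mathbb E[T]$. □

**Remark.** For any $\varepsilon>0$, one may instead take $\tau=\frac{\alpha}{1+\alpha+\varepsilon}f(\tilde X)$ and give good sets the score $1+\varepsilon$. Both cases of Lemma 2 then give $\varepsilon$ in place of 1. Hence POMC reaches the ratio $\frac{\alpha}{1+\alpha+\varepsilon}$ within $(1+1/\varepsilon)\,enP_{\max}$ expected iterations.

## 6 Conclusion

We have derived the guarantee of POMC for monotone objectives and monotone costs from one inequality about one score. With the original assumptions and benchmark, the argument also gives a ratio of order $\alpha$ instead of $\alpha^2$, within at most $2enP_{\max}$ expected iterations. Like the original bound, ours depends on the archive size, which can be exponential in $n$.
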